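# THE SPECTRUM OF THE PRODUCT KERNEL UNDER SINGULAR DESIGNS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The advantage of additive over product kernels in kernel sliced inverse regression is attributed to faster eigenvalue decay. We ask for which joint laws of the predictors this advantage exists, and how large it is. For Sobolev kernels of order $m$, the answer is given by one sequence $S(L)$, the sum of the Hellinger integrals of all dyadic histograms with $2^L$ cells. We bound the log-determinant of the product kernel from both sides in terms of $S$, uniformly over all laws. If some marginal is not singular, the two kernels have eigenvalues of the same order exactly when $S$ is bounded. Under a doubling condition, the $n$th eigenvalue of the product kernel has order $\{S(\log_2 n)/n\}^{2m}$. We also find the exact constant for a class that includes purely singular laws. The advantage can vanish for a law of full dimension, and it can be nearly maximal for a law carried by line segments.

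*Key words and phrases:* Additive kernel, Golden–Thompson inequality, Hellinger integral, singular measure, tensor product, Weyl law.

## 1. Introduction

Nonlinear sufficient dimension reduction looks for a few functions of a $p$-dimensional predictor $X$ that carry all its information about a response $Y$. Kernel sliced inverse regression (KSIR) does this by running the method of Li (1991) in a reproducing kernel Hilbert space (RKHS) (Wu (2008); Yeh, Huang, and Lee (2009)). Convergence rates for such methods are stated in terms of the eigenvalues of the kernel in $L^2(P)$, where $P$ is the law of $X$ (Lian and Wang (2016); Choi, Tang, and Li (2026)).

From a univariate kernel $K$ one can form the product and additive kernels
$$K^{(p)}(x,y)=\prod_{j=1}^pK(x_j,y_j),\qquad K^{(s)}(x,y)=\sum_{j=1}^pK(x_j,y_j).$$
Lian and Wang (2016) showed that, with independent predictors, $K^{(s)}$ keeps the univariate rate of eigenvalue decay, and they conjectured that $K^{(p)}$ decays more slowly. The comparison must depend on $P$, since the predictors could all be equal. We determine how it depends on $P$.

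For product measures the spectrum of $K^{(p)}$ is well understood (Papageorgiou and Wasilkowski (1990); Karol', Nazarov, and Nikitin (2008)). This includes products of self-similar measures (Rastegaev (2018)); see the survey of Nazarov and Petrova (2023). For the Sobolev kernel of order $m$ and uniform $P$, the $n$th eigenvalue has order $\{(\log n)^{p-1}/n\}^{2m}$. The same order holds for densities bounded away from zero and infinity, the setting of Lin (2000).

Singular measures without product structure have been studied mainly for isotropic kernels (Birman and Solomyak (1970); Lifshits, Linde, and Shi (2006); Rozenblum and Tashchiyan (2021); Kesseböhmer and Niemann (2022)). Arguments based on disjoint cubes miss the logarithmic factor, as Lifshits, Linde, and Shi (2006, Section 3.4) point out for the Brownian sheet even under Lebesgue measure. That factor is the whole difference between the two kernels. We know of no earlier result that determines it for general singular laws.

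Section 2 gives bounds valid for every $P$, a necessary and sufficient condition for the two kernels to have the same decay, and the resulting minimax rate. Section 3 gives exact asymptotics. Section 4 works out examples, and Section 5 discusses limitations. The theorems are proved in the supplementary material that follows.

## 2. Product Kernel with Dependent Predictors

Let $P$ be a Borel probability measure on $[0,1]^p$, and let $\mathcal H$ be the RKHS of $K$. Let $T$ be the operator on $\mathcal H^{\otimes p}$ with quadratic form $\int f^2dP$. Its nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are those of $K^{(p)}$ in $L^2(P)$. The covariance operator used in KSIR is a rank-one perturbation of $T$, so the asymptotics below apply to it too. Put $q=1/(2m)$ and
$$\Phi(t)=\log\det(I+tT)=\sum_n\log(1+t\lambda_n),\qquad G(L)=2^{-L}\Phi(2^{2mL}).$$
With this normalization, $\lambda_n\asymp n^{-2m}$ gives $G\asymp1$.

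A *shape* is a vector $l\in\{0,1,\ldots\}^p$, and its *level* is $|l|=\sum_jl_j$. Inequalities and rounding for shapes are coordinatewise. Let $\mathcal D_l$ be the partition of the cube into dyadic boxes with sides $2^{-l_1},\ldots,2^{-l_p}$. Dyadic intervals are half-open, except that the last is closed. The histogram $\rho_l$ equals $P(R)/|R|$ on $R\in\mathcal D_l$, where $|R|$ is volume. Define
$$A_l=\int\rho_l(x)^q\,dx,\qquad S(L)=\sum_{|l|=\lfloor L\rfloor}A_l. \tag{2.1}$$
Then $A_l\le1$ and $S(L)\le(L+1)^{p-1}$. With uniform marginals, $A_l=1$ exactly when the predictors discretized at shape $l$ are independent. Thus $S$ is a weighted count of the shapes at which they look independent. We write $S_{-j}$ for (2.1) computed without the $j$th predictor.

Our conditions are as follows.

(A) $\mathcal H$ is the Sobolev space $H^m[0,1]$, $m\ge1$ an integer. Its squared norm is $\int(f^{(m)})^2$ plus a positive definite quadratic form in $f(0),\ldots,f^{(m-1)}(0)$.

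(B) The law of some predictor has a nonzero absolutely continuous part.

(C) $\inf_LS(2L)/S(L)>0$.

(D) $S$ is regularly varying, and $S_{-j}(L)=o(S(L))$ for every $j$.

Condition (A) covers the smoothing spline kernel used by Lian and Wang (2016). By Jensen's inequality, (B) implies $\inf_LS(L)>0$. Given (B), condition (C) holds whenever $S$ is bounded, nondecreasing, or regularly varying. Condition (D) is used only in Section 3.

**Theorem 1.** *Under* (A), *there are $c,C>0$, depending only on $K$ and $p$, such that for every $P$ and every integer $L\ge1$,*
$$c\,S(2mpL)-C2^{-L/3}\le G(L)\le C\,S(L/2)+C2^{-L/3}.$$

One cannot put $S(L)$ in the lower bound. Take $p=2$ and let $P$ be uniform on the Hammersley set of $2^L$ points, which has one point in each dyadic box of area $2^{-L}$. Then $S(L)=L+1$. However, $T$ has rank $2^L$, and the upper bound gives $\lambda_n\le C(L/n)^{2m}$ for $n\le 2^L$. Hence $G(L)=O(\log L)$.

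**Theorem 2.** *Under* (A) *and* (B), *the $n$th eigenvalue of $K^{(s)}$ has order $n^{-2m}$, and the following hold.*

(i) *If $S$ is bounded, then $\lambda_n\asymp n^{-2m}$. Otherwise $\limsup_n n^{2m}\lambda_n=\infty$.*

(ii) *The ratio of $\Phi(t)$ to its counterpart for $K^{(s)}$ tends to infinity as $t\to\infty$ if and only if $S(L)\to\infty$.*

(iii) *If* (C) *also holds, then $\lambda_n\asymp\{S(\log_2n)/n\}^{2m}$.*

To see the statistical effect, take $Y\in\{-1,1\}$ with $E(Y|X)=f(X)$. Then $f$ is a sufficient predictor and, up to location and scale, it is the KSIR direction. Fix $r>0$ so small that $|f|\le1/2$ on the ball $\mathcal B$ of radius $r$ in $\mathcal H^{\otimes p}$.

**Proposition 1.** *Under* (A)–(C), *with $n$ independent observations,*
$$\inf_{\hat f}\sup_{f\in\mathcal B}E\|\hat f-f\|_{L^2(P)}^2\asymp\Big\{\frac{S(\log_2n)}{n}\Big\}^{2m/(2m+1)}.$$

**Proof.** Let $\varphi_i$ be the eigenfunctions, orthonormal in $L^2(P)$. Take $k\asymp\{nS(\log_2n)^{2m}\}^{1/(2m+1)}$. By Theorem 2, both $\lambda_k$ and $k/n$ have the stated order. Estimating the first $k$ coefficients by the sample means of $Y\varphi_i(X)$ gives risk at most $k/n+r^2\lambda_k$.

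For small $c$, the functions $cn^{-1/2}\sum_{i\le k}\pm\varphi_i$ lie in $\mathcal B$. Changing one sign moves the law of an observation by $O(c^2/n)$ in squared Hellinger distance. Assouad's lemma (Tsybakov (2009)) gives a lower bound of order $k/n$. ∎

The same proof gives $n^{-2m/(2m+1)}$ for the additive kernel. Allowing all interactions therefore costs a factor of exact order $S(\log_2n)^{2m/(2m+1)}$.

## 3. Exact Asymptotics for Singular Designs

When every predictor contributes to the growth of $S$, the constant in Theorem 2(iii) does not depend on $P$.

**Theorem 3.** *Let $p\ge2$. Under* (A), (B) *and* (D),
$$\lambda_n\sim\Big\{\frac{(\log2)^{p-1}}{\pi^p}\cdot\frac{S(\log_2n)}{n}\Big\}^{2m}.$$

As a check, suppose $P$ has an absolutely continuous part with density $\rho\ne0$. Martingale convergence gives $S(L)\sim L^{p-1}\int\rho^q/(p-1)!$, and we recover the expected phase-space formula, of the type in Widom (1963). For singular $P$ the coefficient $\int\rho^q$ in that formula is zero. The point of Theorem 3 is that it still gives the leading term.

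The second half of (D) cannot be dropped. If one predictor is a constant $x_0$, the eigenvalues contain the factor $K(x_0,x_0)$, which (2.1) does not see.

## 4. Examples

### 4.1. Manifolds and fractals

Let $1\le d<p$. Suppose the support of $P$ has upper box dimension less than $d+1$, and some $d$ predictors have a joint law that is not singular. This holds if $P$ has a density on a compact $d$-dimensional $C^1$ submanifold. Then
$$\lambda_n\asymp\{(\log n)^{d-1}/n\}^{2m}.$$

Indeed, the shapes supported on those $d$ coordinates give $S(L)\ge cL^{d-1}$. Conversely, let $b$ be the $(d+1)$th largest entry of $l$. Lower the $d+1$ largest entries to $b$ and the others to zero, which can only increase $A_l$. The resulting histogram is supported on a set of volume at most $C2^{-cb}$, so $A_l\le C2^{-c(1-q)b}$ by Hölder's inequality. At most $C(L+1)^{d-1}(b+1)^{p-d}$ shapes of level $L$ have a given $b$. Thus $S(L)\asymp L^{d-1}$, and Theorem 2(iii) applies.

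### 4.2. Predictors that share their late digits

Fix $\alpha>0$ and draw an integer $Z\ge0$ with $\Pr(Z\ge b)=(1+b)^{-2m\alpha}$. Give the predictors independent fair binary digits up to position $Z$, and common fair digits afterwards. The marginals are uniform, and $P$ is carried by countably many line segments.

Let $b$ be the second largest entry of $l$. Given $Z\ge b$, the histogram of shape $l$ is identically one. Given $Z=k<b$, its support has volume at most $2^{k-b}$. Hence
$$0\le A_l-(1+b)^{-\alpha}\le\sum_{k<b}\Pr(Z=k)^q2^{-(1-q)(b-k)}=O\{(1+b)^{-\alpha-q}\}.$$
Summing over shapes gives $S(L)\sim cL^{p-1-\alpha}$ if $\alpha<p-1$, $S(L)\sim c\log L$ if $\alpha=p-1$, and $S(L)=O(1)$ if $\alpha>p-1$. Deleting a predictor gives the same model with $p-1$ in place of $p$, so (D) holds in the first two cases.

Every logarithmic exponent between $0$ and $p-1$ therefore occurs. For $p=2$ and $\alpha=1$ we have $S(L)\sim2\log L$, so
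$$\lambda_n\sim\Big(\frac{2\log2}{\pi^2}\cdot\frac{\log\log n}{n}\Big)^{2m}.$$
For $p-2<\alpha<p-1$, the two kernels have the same decay on every proper subset of the predictors, but not on the full set.

### 4.3. A law of full dimension with no gap

Let the digits at different positions be independent. At position $i$, the $p$ digits equal one fair digit with probability $\epsilon_i=i^{-1/4}/2$, and otherwise they are independent and fair. The marginals are uniform and the support is the whole cube. Dyadic cubes of side $2^{-k}$ have mass at most $2^{-pk+o(k)}$, so every set of positive probability has Hausdorff dimension $p$.

With $b$ again the second largest entry of $l$,
$$A_l\le\prod_{i\le b}\frac{(1+\epsilon_i)^q+(1-\epsilon_i)^q}{2}\le e^{-c\sqrt b}.$$
Thus $S$ is bounded, and the product kernel decays as fast as the additive kernel.

## 5. Conclusion and Discussion

For Sobolev kernels and under (B), the product kernel fails to keep the univariate decay exactly when $S$ is unbounded. The gap is never more than logarithmic, and neither the marginals nor the Hausdorff dimension of $P$ determines it.

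Without (C), our two-sided bounds concern the log-determinant and not each eigenvalue. When (D) fails, as it does on lower-dimensional manifolds, we do not obtain the constant. Finally, $p$ is fixed throughout, so the results do not rule out a large advantage for additive kernels at moderate sample sizes.

## Supplementary Materials

We complexify the function spaces, which does not change the eigenvalues. For a dyadic box $R$ and real $L\ge1$, put
$$y_R=2^{2mL}|R|^{2m-1}P(R).$$
Unrestricted sums over $R$ run over the boxes of all shapes.

### S1. Sums over boxes

If $l\le l'$, then $\rho_l$ is a conditional expectation of $\rho_{l'}$ under Lebesgue measure. So $\int\phi(\rho_l)$ is nonincreasing in $l$ for concave $\phi$.

**Lemma 1.** *For concave $\phi\ge0$ and integers $0\le k\le k'$,*
$$\sum_{|l|=k'}\int\phi(\rho_l)\le\Big(\frac{k'+1}{k+1}\Big)^{p-1}\sum_{|l|=k}\int\phi(\rho_l).$$
*In particular, $\sum_{k<aJ}S(k)\le a^p\sum_{k<J}S(k)$ for positive integers $a,J$.*

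**Proof.** View a shape as an urn with $l_j$ balls of colour $j$, and *thin* it by deleting balls at random. Thinning a uniformly distributed shape of level $k+1$ gives a uniformly distributed shape of level $k$, because $\sum_j(l_j+1)$ is constant on level $k$. Hence the average of $\int\phi(\rho_l)$ over the $\binom{k+p-1}{p-1}$ shapes of level $k$ is nonincreasing in $k$. For the last claim, compare $S(k)$ with $S(\lfloor k/a\rfloor)$. ∎

**Lemma 2.** *Let $\phi$ be concave, with $0\le\phi(y)\le C_0\log(1+y)$ and*
$$\gamma_-y^q\le\sum_{k\in\mathbb Z}2^k\phi(2^{-2mk}y)\le\gamma_+y^q .$$
*For $0<\eta\le1/2$, put $L_-=\lfloor(1-\eta)L\rfloor$, $L_+=\lceil(1+\eta)L\rceil$ and $\omega=\{(L_++1)/(L_-+1)\}^{p-1}$. Then*
$$\omega^{-1}\gamma_-S(L_+)-CL^p2^{-\eta L}\le2^{-L}\sum_R\phi(y_R)\le\omega\gamma_+S(L_-)+CL^p2^{-\eta L}.$$

**Proof.** A shape $l$ of level $k$ contributes $2^k\int\phi(2^{2m(L-k)}\rho_l)$ to the sum. By Jensen's inequality this is at most $C_02^k\log(1+2^{2m(L-k)})$, and the same bound holds with any probability density in place of $\rho_l$. The levels outside $[L_-,L_+]$ thus contribute $O(L^p2^{(1-\eta)L})$.

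For $k\in[L_-,L_+]$, use Lemma 1 to replace the histograms of level $k$ by those of level $L_-$ for the upper bound, and by those of level $L_+$ for the lower bound. Extend the sum to all $k\in\mathbb Z$, with an error of the same order, and sum under the integral. ∎

### S2. Proof of Theorem 1

*Upper bound.* For each dyadic interval $I$, consider the functions on $I$ that are polynomials of degree less than $m$ on each half and are orthogonal to all polynomials of degree less than $m$. Choose an $L^2$-orthonormal basis of this $m$-dimensional space by rescaling a fixed one (Alpert (1993)), and integrate $m$ times from zero.

The resulting functions are supported in the closure of $I$ and bounded by $|I|^{m-1/2}$. Together with $2m$ polynomials, which we attach to $[0,1]$, they form an orthonormal basis of $\mathcal H$. In the tensor basis, each box $R$ carries boundedly many functions $\psi$, and each has $\int\psi^2dP\le C|R|^{2m-1}P(R)$. Hadamard's inequality gives
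$$\Phi(2^{2mL})\le C\sum_R\log(1+y_R).$$
Now apply Lemma 2 with $\phi(y)=\log(1+y)$ and $\eta=1/2$.

*Lower bound.* Let $\mathcal H_0$ be the periodic Sobolev space with squared norm $\sum_{\xi\in\mathbb Z}|\hat f(\xi)|^2/a(\xi)$, where $a(\xi)=(1+|\xi|)^{-2m}$. It embeds continuously in $\mathcal H$. By the min–max principle and the inequality $\Phi(Ct)\le C\Phi(t)$ for $C\ge1$, it suffices to treat $\mathcal H_0$.

For a finite measure $\nu$ on $[0,1]^d$ with mass $|\nu|$, define $T_\nu$, $\Phi_\nu$, $G_\nu$ and $S_\nu$ as before, using $\mathcal H_0^{\otimes d}$. Fix an integer $M$. For $x$ in a dyadic interval $I$ of length $2^{-M}$, let $\nu_x=2^M\nu(I\times\cdot)$, a measure on $[0,1]^{d-1}$.

The next lemma rests on the sliced Golden–Thompson inequality of Simon (1983). Removing one coordinate at a time through operator-valued potentials is also the strategy of Laptev and Weidl (2000).

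**Lemma 3.** *For a probability measure $\nu$,*
$$2\Phi_\nu(t)+Ct2^{-M}\ge\sum_{\xi\in\mathbb Z}\int_0^1\Phi_{\nu_x}(ta(\xi))\,dx .$$

**Proof.** Let $\tilde\nu(dx,dy)=dx\,\nu_x(dy)$. Couple $z\sim\nu$ and $z'\sim\tilde\nu$ so that they differ only in the first coordinate, and there by at most $2^{-M}$. The kernel sections $k_z$ satisfy $\|k_z-k_{z'}\|^2\le C2^{-M}$ and
$$k_{z'}\otimes k_{z'}\le2k_z\otimes k_z+2(k_{z'}-k_z)\otimes(k_{z'}-k_z).$$
Taking expectations, $T_{\tilde\nu}$ is at most $2T_\nu$ plus a positive operator of trace $O(2^{-M})$. Hence $\Phi_{\tilde\nu}(t)\le2\Phi_\nu(t)+Ct2^{-M}$.

Let $\mathcal E\subset\mathcal H_0^{\otimes(d-1)}$ be finite-dimensional, and let $V(x)$ be the compression of $tT_{\nu_x}$ to $\mathcal E$. On $L^2([0,1];\mathcal E)$, let $V$ act by multiplication, and let $B$ be the Fourier multiplier $1/a(\xi)$. The compression of $tT_{\tilde\nu}$ to $\mathcal H_0\otimes\mathcal E$ is unitarily equivalent to $B^{-1/2}VB^{-1/2}$. Therefore
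$$\Phi_{\tilde\nu}(t)\ge\log\det(I+B^{-1/2}VB^{-1/2})=\int_0^\infty\operatorname{tr}\big(e^{-uB}-e^{-u(B+V)}\big)\frac{du}u .$$
The equality holds because both sides equal $\int_0^1\operatorname{tr}\{V(B+\theta V)^{-1}\}d\theta$; here $V$ is bounded and $B^{-1}$ is trace class.

The Golden–Thompson inequality gives
$$\operatorname{tr}e^{-u(B+V)}\le\operatorname{tr}(e^{-uB}e^{-uV})=\sum_\xi e^{-u/a(\xi)}\int_0^1\operatorname{tr}e^{-uV(x)}dx .$$
Since $\int_0^\infty e^{-u/a}(1-e^{-uv})\,du/u=\log(1+av)$, we obtain $\Phi_{\tilde\nu}(t)\ge\sum_\xi\int\log\det(I+a(\xi)V(x))\,dx$. Let $\mathcal E$ increase to the whole space. ∎

We prove two statements by induction on $d$, uniformly over probability measures $\nu$ on $[0,1]^d$ and integers $L,J\ge0$:
$$G_\nu(L)\ge cS_\nu(2mdL)-C2^{-L/3},\tag{S.1}$$
$$\sum_{k=0}^JG_\nu(k)\ge c\sum_{k=0}^JS_\nu(k).\tag{S.2}$$
Testing on the constant function shows that $G_\nu(0)\ge\log2$. For $d=0$ there is only the empty shape, so (S.2) holds.

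For $d\ge1$, (S.1) implies (S.2). To see this, sum (S.1) over $L\le J$ and absorb the bounded total error using $G_\nu(0)\ge\log2$. Then use $S_\nu(k)\le CS_\nu(2md\lfloor k/(2md)\rfloor)$, which follows from Lemma 1.

It remains to derive (S.1) from (S.2) in dimension $d-1$. Apply Lemma 3 with $M=2mL$ and $t=2^M$. Suppose first that $r_x=|\nu_x|^q\ge2^{-L/2}$. Put $\bar\nu_x=\nu_x/|\nu_x|$ and $J=\lfloor L+\log_2r_x\rfloor\ge\lfloor L/2\rfloor$.

For $0\le i\le J$, at least $2^{i-1}$ integers $\xi$ satisfy $2^{i-1}<1+|\xi|\le2^i$, and for these $ta(\xi)|\nu_x|\ge2^{2m(J-i)}$. By (S.2) and the last claim of Lemma 1,
$$\sum_\xi\Phi_{\nu_x}(ta(\xi))\ge2^{J-1}\sum_{k\le J}G_{\bar\nu_x}(k)\ge c2^Lr_x\sum_{k\le dM}S_{\bar\nu_x}(k)=c2^L\sum_{k\le dM}S_{\nu_x}(k).$$
If instead $r_x<2^{-L/2}$, then $\sum_{k\le dM}S_{\nu_x}(k)\le(dM+1)^{d-1}2^{-L/2}$.

Since $\int A_{l'}(\nu_x)\,dx=A_{(M,l')}(\nu)$, integration in $x$ gives
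$$G_\nu(L)\ge c\sum_{|l'|\le dM}A_{(M,l')}(\nu)-C2^{-L/3}.$$
The same holds with any coordinate in the role of the first. A shape $l$ of level $dM$ has an entry at least $M$, and $l$ is determined by its other entries. Lowering that entry to $M$ does not decrease $A_l$. Adding the $d$ inequalities therefore proves (S.1). The case $d=p$ is the lower bound of Theorem 1. ∎

### S3. Proof of Theorem 2

We begin with (iii). By Lemma 1 and (C), $S(L')\asymp S(L)$ when $L'\asymp L$, and $S(k)\le C(1+|k-L|)^CS(L)$. Theorem 1 and (B) then give $G(L)\asymp S(L)$.

Let $N(k)=\#\{n:\lambda_n>2^{-2mk}\}$. Then $N(k)\log2\le2^kG(k)\le C2^kS(k)$ for $k\ge0$, and $N(k)=0$ for sufficiently negative $k$. Grouping the eigenvalues by size gives
$$2^LG(L)\le C\sum_{k\in\mathbb Z}\min\{1,2^{-2m(k-L)}\}N(k).$$
For a large fixed $h$ and all large $L$, the upper bound on $N$ shows that the terms with $|k-L|>h$ contribute at most half of the left side. Hence $N(L+h)\ge c2^LS(L)$, and so $N(L)\asymp2^LS(L)$. Since $c\le S(L)\le(L+1)^{p-1}$, inversion gives (iii).

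Next, Theorem 1 with $p=1$ shows that every summand of $K^{(s)}$ has eigenvalues $O(n^{-2m})$. By (iii), the summand in (B) attains this order. Positivity and Weyl's inequalities for sums give the claim for $K^{(s)}$. Its log-determinant thus has order $t^q$, and (ii) follows from Theorem 1.

For (i), a bounded $S$ satisfies (C), so (iii) applies. Conversely, if $\lambda_n=O(n^{-2m})$, then $G$ is bounded. So is $S(2mpL)$ by Theorem 1, and then $S$ by Lemma 1. ∎

### S4. Proof of Theorem 3

Here $L$ is real and $t=2^{2mL}$. Given $\Lambda\ge2$, $\delta,\eta>0$ and $h_0\ge1$, write $l^+=\lceil(1+\eta)l\rceil$. Call $R\in\mathcal D_l$ *good* if
$$\Lambda^{-1}\le y_R\le\Lambda,\qquad\min_jl_j\ge h_0,\qquad\int_R|\rho_{l^+}-\rho_l|\le\delta P(R),$$
and *bad* otherwise.

**Lemma 4.** *For every $\epsilon_1>0$ there is $\Lambda$ with the following property. For every $\delta>0$ there is $\eta\in(0,1/2)$ such that, for every $h_0$ and all large $L$,*
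$$\sum_{R\ \mathrm{bad}}\log(1+y_R)\le\epsilon_12^LS(L).$$

**Proof.** We may assume $h_0$ is large. Lemma 2 and (D) give $\sum_R\log(1+\Lambda^{\pm1}y_R)\le C\Lambda^{\pm q}2^LS(L)$ for large $L$. The boxes that fail the first condition therefore contribute at most $C(\Lambda^{-q}\log\Lambda+\Lambda^{q-1})2^LS(L)$. This fixes $\Lambda$.

Deleting the $j$th side of $R$ does not decrease $y_R$. By Lemma 2 for the remaining predictors, the boxes with $l_j<h_0$ contribute at most $C2^{h_0+L}\{S_{-j}(L/2)+o(1)\}=o(2^LS(L))$. The levels with $\big||l|-L\big|>\eta L$ are negligible, as in Lemma 2.

Each remaining bad box contributes at most $\log(1+\Lambda)$, so it suffices to count them. On such a box, $g=\rho_{l^+}/\rho_l$ has average one and $(1-g)_+$ has average above $\delta/2$. By Taylor's formula, $\log(1+y_R)$ exceeds the average of $\log(1+y_Rg)$ by at least $\delta^2/\{8(1+\Lambda)^2\}$. The count is thus at most $C(\Lambda,\delta)$ times
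$$\sum_l2^{|l|}\int\big\{\log(1+2^{2m(L-|l|)}\rho_l)-\log(1+2^{2m(L-|l|)}\rho_{l^+})\big\},\tag{S.3}$$
where the sum is over $\min_jl_j\ge h_0$ and $\big||l|-L\big|\le\eta L$.

Adjust the largest entry of $l$ to obtain a shape $l^0$ of level $\lfloor L\rfloor$. At most $p$ shapes of a given level lead to the same $l^0$. For small $\eta$, large $L$ and $\zeta=9p\eta$, we have $\min_jl_j^0\ge h_0$ and
$$\lfloor(1-\zeta)l^0\rfloor\le l\le l^+\le\lceil(1+\zeta)l^0\rceil.$$
Replacing $l$ and $l^+$ in the histograms by these outer shapes increases (S.3). So does extending the sum over levels to all of $\mathbb Z$.

The function $F(y)=\sum_k2^k\log(1+2^{-2mk}y)$ satisfies $|F''(y)|\le Cy^{q-2}$, so $C'y^q-F(y)$ is concave for some $C'$. Hence (S.3) is at most
$$C2^L\sum_{l^0}\big\{A_{\lfloor(1-\zeta)l^0\rfloor}-A_{\lceil(1+\zeta)l^0\rceil}\big\}.\tag{S.4}$$

Thin $l^0$ to level $\lfloor(1-2\zeta)L\rfloor$. The $j$th entry is then hypergeometric with variance at most $l^0_j$. For large $h_0$, Chebyshev's inequality shows that the thinned shape is at most $\lfloor(1-\zeta)l^0\rfloor$ with probability at least $1-\eta$. Thinning preserves the uniform distribution and $S$ is regularly varying. So the first terms in (S.4) sum to at most $(1+C\eta)S(L)$.

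Likewise, thin a shape $l'$ of level $\lceil(1+3\zeta)L\rceil$ to a shape $l^0$ of level $\lfloor L\rfloor$. If $\min_jl'_j\ge h_0$, then $\lceil(1+\zeta)l^0\rceil\le l'$ with probability at least $1-\eta$. At a level $k\asymp L$, the shapes with an entry below $h_0$ contribute at most $\sum_j\sum_{i<h_0}S_{-j}(k-i)=o(S(L))$ to $S(k)$. So the second terms in (S.4) sum to at least $(1-C\eta)S(L)$.

Thus (S.4) is at most $C\eta2^LS(L)$. Take $\eta$ small. ∎

Put $\gamma=(\log2)^{p-1}/\pi^p$ and $c_q=\int_0^\infty\log(1+u^{-2m})\,du=\pi/\sin\pi q$. We show that
$$\Phi(t)\sim\gamma c_q2^LS(L).\tag{S.5}$$
Fix a small $\epsilon>0$. We choose, in this order, a cutoff $\chi$, integers $b$ and $D$, then $\Lambda,\delta,\eta$, then integers $h$ and $h_0\ge(h+D)/\eta$. Finally $L\to\infty$.

For a good box $R$, let $P_R$ be the conditional law on $R$, rescaled to the unit cube. It has a histogram of mesh at most $2^{-h}$ that is within $\delta$ of the uniform density in $L^1$. So for any fixed continuous $g$,
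$$\int g\,dP_R\to\int g\,dx\quad\text{as }\delta\to0,\ h\to\infty,\text{ uniformly over good }R.\tag{S.6}$$

*Step 1: the constant.* Let $\Xi=\{\xi\in\mathbb Z:2^b\le|\xi|\le2^{D-b}\}$, with $b\ge2$, and define
$$\phi_+(y)=\sum_{i\in\{1,\ldots,m2^D\}^p}\log\Big\{1+y\prod_j(\pi i_j)^{-2m}\Big\},\qquad\phi_-(y)=\sum_{\xi\in\Xi^p}\log\Big\{1+y\prod_j(2\pi\xi_j)^{-2m}\Big\}.$$
Uniformly in $u>0$ and integers $1\le i_0\le i_1$,
$$\sum_{k\in\mathbb Z}2^k\#\{i\in[i_0,i_1]:2^ki\le u\}=u\{\log_2(i_1/i_0)+O(1)\}.$$
Indeed, each $k$ with $i_0\le u2^{-k}\le i_1$ contributes $u+O(2^ki_0)$, and the other $k$ contribute $O(u)$ in total.

Use this in one coordinate and harmonic sums in the others. The measure with mass $2^k$ at each point $2^k\prod_j\pi i_j$ then gives $(0,u]$ the mass $(\gamma+o(1))D^pu$, uniformly in $u$, as $D\to\infty$. The same holds for the points $2^k\prod_j2\pi|\xi_j|$. Integration by parts gives
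$$\sum_k2^k\phi_\pm(2^{-2mk}y)=(\gamma c_q+o(1))D^py^q,$$
uniformly in $y$. By Lemma 2 with arbitrarily small $\eta$, and by regular variation, for large $D$ and then large $L$,
$$\Big|D^{-p}\sum_R\phi_\pm(y_R)-\gamma c_q2^LS(L)\Big|\le\epsilon2^LS(L).\tag{S.7}$$

In Steps 2–4 we fix $\sigma\in\{0,\ldots,D-1\}^p$. Let $\mathcal F$ be the set of good boxes whose shapes are congruent to $\sigma$ modulo $D$. By Lemma 2, $\#\mathcal F\le C\Lambda2^LS(L)$.

*Step 2: upper bound.* Group the basis of Section S2 as follows. In coordinate $j$, an interval $I$ of level congruent to $\sigma_j$ receives the span $W_I$ of the integrated wavelets on intervals $I'\subset I$ with $|I'|>2^{-D}|I|$. The finitely many remaining functions form one more group, attached to $[0,1]$.

By Fischer's inequality, $\Phi(t)$ is at most the sum of the log-determinants of the diagonal tensor blocks. Blocks attached to a bad box $R$ contribute at most $C_D\log(1+y_R)$.

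For $R\in\mathcal F$, the block of $tT$ is $y_R$ times the Gram matrix in $L^2(P_R)$ of a fixed orthonormal basis of $W^{\otimes p}$. Here $W$ is $W_I$ rescaled to $[0,1]$. By (S.6), this matrix is at most $1+\epsilon$ times the Gram matrix for Lebesgue measure.

We have $\dim W\le m2^D$, and functions in $W$ vanish at both endpoints together with their first $m-1$ derivatives. Expansion in sines and the min–max principle show that the $i$th eigenvalue of the Lebesgue Gram matrix of $W$ is at most $(\pi i)^{-2m}$. Hence
$$\Phi(t)\le(1+\epsilon)\sum_{R\in\mathcal F}\phi_+(y_R)+C_D\sum_{R\ \mathrm{bad}}\log(1+y_R).\tag{S.8}$$

*Step 3: a nearly orthonormal system.* For $\xi\in\Xi$, let $v_\xi$ equal $\exp(2\pi\mathrm i\xi k2^{-D})$ on the dyadic interval of length $2^{-D}$ that starts at $k2^{-D}$. These functions are orthonormal in $L^2[0,1]$ and have mean zero.

For $R\in\mathcal F$ and $\xi\in\Xi^p$, let $v_{R,\xi}$ be $\bigotimes_jv_{\xi_j}$ transported to $R$, and zero elsewhere. It has modulus one on $R$. Distinct levels in a coordinate differ by at least $D$, so the $v_{R,\xi}$ are mutually orthogonal for Lebesgue measure.

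For $R$ of shape $l$, put
$$E_R=\{x\in R:\rho_{l^+}(x)\le2\rho_l(x)\},\qquad u_{R,\xi}=P(R)^{-1/2}v_{R,\xi}1_{E_R}.$$
Then $P(R\setminus E_R)\le2\delta P(R)$. For a dyadic box $Q$ of shape $l'$, and for $R'\in\mathcal F$ of shape $l'$, the definitions give
$$P(E_R\cap Q)\le2P(R)\,2^{-\sum_j\min\{(l'_j-l_j)_+,\,\eta l_j\}},\qquad\frac{P(R)}{P(R')}\le\Lambda^22^{-(2m-1)(|l'|-|l|)}.\tag{S.9}$$
Let $\Gamma$ be the Gram matrix of the $u_{R,\xi}$ in $L^2(P)$. We claim that
$$\|\Gamma-I\|_{\mathrm{HS}}^2\le\big\{C(D,\Lambda)\delta^{1/4}+C(D,\Lambda,\eta)2^{-h/4}\big\}\,\#\mathcal F.\tag{S.10}$$

Consider first the pairs with $\|l-l'\|_\infty\le h$. By symmetry assume $|l|\le|l'|$, and put $r=\|l-l'\|_1$, so that $\sum_j(l'_j-l_j)_+\ge r/2$. Fix $R$ and $l'$. By (S.9), the corresponding squared entries of $\Gamma-I$ sum to at most $C(D,\Lambda)2^{-r/2}$.

Also, $v_{R,\xi}\bar v_{R',\xi'}$ is constant on the cells of $\mathcal D_{l^+}$. Lebesgue orthogonality and the goodness of $R$ and $R'$ then show that each entry is at most $C(\Lambda)\sqrt\delta$ in modulus. At most $2^r$ boxes of shape $l'$ meet $R$. The sum of squares is therefore at most a constant $C(D,\Lambda)$ times
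$$\min\{2^{-r/2},2^r\delta\}\le\delta^{1/4}2^{-r/8}.$$
Summing over $l'$ and $R$ gives the first term of (S.10).

For the other pairs, cut each $R$ into $2^k$ equal slabs $Q$ in direction $j$, where $k\in\{0,h\}$, and put
$$\kappa_{j,k}(x,z)=\sum_{R\in\mathcal F}\frac1{P(R)}\sum_Q1_{E_R\cap Q}(x)1_{E_R\cap Q}(z).$$
A squared entry is at most $P(E_R\cap E_{R'})^2/\{P(R)P(R')\}$. If $l'_j>l_j+h$, then $R\cap R'$ lies in one of the $2^h$ slabs of $R$. These pairs thus contribute at most $C_D\sum_j\langle\kappa_{j,h},\kappa_{j,0}\rangle$, with the inner product of $L^2(P\otimes P)$. By Cauchy–Schwarz, it suffices to prove
$$\|\kappa_{j,k}\|^2\le C(\Lambda,\eta)2^{-k/2}\,\#\mathcal F.\tag{S.11}$$

Split $\mathcal F$ into $p!$ classes according to the ordering of the entries of the shape. By the triangle inequality we may treat one class, say $l_1\ge\cdots\ge l_p$. Put
$$d(l,l')=\sum_i\min\{(l'_i-l_i)_+,l_i\},\qquad\beta(l,l')=\tfrac\eta2d(l,l')+(2m-1)(|l'|-|l|).$$
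The pair $R,R'$ contributes the symmetric quantity
$$\sum_{Q,Q'}\frac{P(E_R\cap Q\cap E_{R'}\cap Q')^2}{P(R)P(R')}$$
to $\|\kappa_{j,k}\|^2$. For fixed $R$, its sum over $R'$ of shape $l'$ is at most
$$\max_{Q,R'}\frac{P(E_R\cap Q\cap R')}{P(R')}\le2\Lambda^22^{-k/2}2^{-\beta(l,l')}.$$
Here we took the geometric mean of the bounds (S.9) for $Q$ and for $R'$.

For each pair of shapes we use this bound in the orientation with the larger $\beta$. That value is at least $\eta\tau/4$, where
$$\tau=\max\big\{d(l,l'),\,d(l',l),\,\big||l|-|l'|\big|\big\}.$$

Moreover, $\|l-l'\|_\infty\le(p+1)\tau$. To see this, let $i$ be the first index with $|l_i-l'_i|>\tau$, if there is one, and say $l_i<l'_i$. Then $l_i\le\tau$, so all later entries of $l$ are at most $\tau$. Comparing levels gives $l'_i+\cdots+l'_p\le(p+1)\tau$, as required.

The bounds therefore decay exponentially in $\|l-l'\|_\infty$. Summing them proves (S.11), and hence (S.10).

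*Step 4: lower bound.* Take $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$. Let $f_{R,\xi}$ be $P(R)^{-1/2}\prod_j\chi(x_j)e^{2\pi\mathrm i\xi_jx_j}$ transported to $R$, and put $\mu_{R,\xi}=y_R\prod_j(2\pi\xi_j)^{-2m}\le\Lambda$. On the span of these functions, the RKHS norm is $\|\partial f\|_{L^2(dx)}$, where $\partial=\partial_1^m\cdots\partial_p^m$.

Choose $\chi$ close to one in $L^2$, and then $b$ large. Note that $|v_\xi(x)-e^{2\pi\mathrm i\xi x}|\le2\pi2^{-b}$. By (S.6) and Leibniz's rule, for small $\delta$ and large $h$,
$$\|f_{R,\xi}-u_{R,\xi}\|_{L^2(P)}\le\epsilon^2,\qquad\big\|(\mu_{R,\xi}/t)^{1/2}\partial f_{R,\xi}-z_\xi|R|^{-1/2}v_{R,\xi}\big\|_{L^2(dx)}\le\epsilon^2,$$
where $z_\xi$ is a constant of modulus one.

Fix $\theta>0$ and keep the $n(\theta)$ indices with $\mu_{R,\xi}>\theta$. An operator with squared Hilbert–Schmidt norm $w$ has norm at most $\epsilon$ on a subspace of codimension at most $w/\epsilon^2$. Apply this to the two families of errors above, and to the corresponding submatrix of $\Gamma-I$. We obtain a space of coefficient vectors $\mathbf c$, of dimension at least
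$$(1-2\epsilon^2)n(\theta)-\epsilon^{-2}\|\Gamma-I\|^2_{\mathrm{HS}},$$
on which $f=\sum c_{R,\xi}f_{R,\xi}$ satisfies
$$\|f\|_{L^2(P)}\ge(1-2\epsilon)\|\mathbf c\|,\qquad\|\partial f\|_{L^2(dx)}\le(1+\epsilon)(t/\theta)^{1/2}\|\mathbf c\|.$$
By the min–max principle, $tT$ has at least this many eigenvalues of size $(1-6\epsilon)\theta$ or more. Integrating against $d\theta/(1+\theta)$ over $(0,\Lambda)$ gives
$$\Phi(t)\ge(1-8\epsilon)\sum_{R\in\mathcal F}\phi_-(y_R)-\epsilon^{-2}\log(1+\Lambda)\,\|\Gamma-I\|^2_{\mathrm{HS}}.\tag{S.12}$$
By (S.10), the last term is at most $\epsilon2^LS(L)$ when $\delta$ is small and $h$ is large.

*Step 5: conclusion.* Average (S.8) and (S.12) over the $D^p$ values of $\sigma$. Since $\phi_\pm(y)\le C_D\log(1+y)$, Lemma 4 with $\epsilon_1=\epsilon/C_D$ controls the bad boxes. Then (S.7) gives (S.5), because $\epsilon$ is arbitrary.

Thus $\Phi(t)\sim c_qt^q\ell(t)$, where $\ell(t)=\gamma S(q\log_2t)$ is slowly varying. Since $\Phi'$ is monotone, the monotone density theorem gives
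$$\Phi'(t)=\sum_n\frac1{t+\lambda_n^{-1}}\sim\frac{\pi q}{\sin\pi q}\,t^{q-1}\ell(t).$$
By Karamata's Tauberian theorem for Stieltjes transforms, this is equivalent to $\#\{n:\lambda_n^{-1}\le t\}\sim t^q\ell(t)$. Both theorems are in Bingham, Goldie, and Teugels (1987, Section 1.7).

Hence $n\sim\gamma\lambda_n^{-q}S(q\log_2\lambda_n^{-1})$. In particular $q\log_2\lambda_n^{-1}\sim\log_2n$, and regular variation gives $\lambda_n^q\sim\gamma S(\log_2n)/n$. ∎
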